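# A Nearly Logarithmic Lower Bound for Feedback Problems in Digraphs of Fixed Circumference, under the Small Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The circumference of a digraph is the number of arcs of a longest simple cycle. Demetrescu and Finocchi showed that minimum feedback arc sets and vertex sets can be approximated within a factor λ when the circumference is at most λ. We limit how far this guarantee can be improved. Assuming the Small Set Expansion Hypothesis, for every sufficiently large *fixed* λ both problems are NP-hard to approximate within Ω(log λ/(log log λ)²). Assuming instead that SAT has no randomized algorithm running in time $2^{n^\eta}$ for some η > 0, we obtain a lower bound of $(\log\lambda)^c$ with c = c(η) > 0. Both bounds hold even if no simple path has more than λ vertices, with unit weights for the arc problem and polynomially bounded weights for the vertex problem.

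**Keywords:** hardness of approximation, feedback problems, directed graphs, circumference, small set expansion.

## 1 Introduction

The feedback arc set problem (FAS) asks for a cheapest set of arcs meeting every cycle of a digraph. The feedback vertex set problem (FVS) asks the same for vertices. Demetrescu and Finocchi [3] gave local-ratio algorithms for both problems. Their approximation ratio is at most the circumference λ of the input, whatever its size and weights.

Each fixed value of λ thus gives a problem with a constant approximation ratio, and it is natural to ask whether this constant must grow with λ. For fixed λ an algorithm may spend time $n^{h(\lambda)}$ on an n-vertex digraph, for any function h. It can list all cycles, and it can solve by exhaustive search any piece whose size depends only on λ. We show that, under standard complexity assumptions, the ratio must grow nonetheless.

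**Related work.** In general digraphs both problems can be approximated within O(log n log log n) by rounding a linear program [4, 12], whose integrality gap is Ω(log n) [12]. Since λ ≤ n, the gap is also Ω(log λ). This limits only that relaxation: for fixed λ the examples have constant size and can be solved exactly.

Under the Unique Games Conjecture, neither problem has a constant approximation ratio [5, 13]. A recent preprint [10] obtains this conclusion for FVS from P ≠ NP alone. As stated, none of these theorems bounds the circumference of the hard instances. Guruswami and Lee [6] proved Ω(k) hardness for hitting the k-cycles of a graph, but there longer cycles may be present and are simply ignored.

The closest earlier construction is due to Kreutzer and Ordyniak [8], who proved that the exact problems are NP-complete at DAG-width four. Their instances consist of small strong components, joined acyclically and closed up through one hub vertex. Each level of our recursive construction has a similar shape. We know of no earlier inapproximability bound for fixed λ that grows with λ.

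Our starting points are Manurangsi's hardness theorem for balanced bicliques [9] and Khot's quasi-random PCP [7]. The latter was applied to layout and cut problems in [1].

**Our results.** Let λ be a sufficiently large constant. Consider FAS with unit weights, or FVS with polynomially bounded weights, on digraphs in which every simple path has at most λ vertices. Such digraphs have circumference at most λ.

- Under the Small Set Expansion Hypothesis, both problems are NP-hard to approximate within c log λ/(log log λ)², for an absolute constant c > 0 (Theorem 2). Under this hypothesis and P ≠ NP, the logarithmic barrier known for the linear program therefore applies to all polynomial-time algorithms, up to the factor (log log λ)².
- If SAT has no randomized $2^{n^\eta}$-time algorithm for some η > 0, neither problem can be approximated in polynomial time within $(\log\lambda)^c$, for some c = c(η) > 0 (Theorem 3).

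We also observe, without any complexity assumption, that on loopless digraphs the worst-case ratio of the arc algorithm of [3] is exactly λ − 1 for λ ≥ 3 (Proposition 1).

Section 2 fixes notation and states the two hardness results we use. Section 3 describes the reductions, and Section 4 analyzes them.

## 2 Definitions and Notation

Paths and cycles are directed, and logarithms are to base 2. The two problems are the following.

**FAS:** Given a digraph with nonnegative arc weights, find a minimum weight set of arcs whose deletion leaves no cycle.

**FVS:** Given a digraph with nonnegative vertex weights, find a minimum weight set of vertices whose deletion leaves no cycle.

We write OPT for the optimum value, and $\mathcal P_\lambda$ for the class of digraphs in which every simple path has at most λ vertices. For a subset S of a finite ground set, μ(S) is the fraction of the ground set lying in S.

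A *set system* H = (X, Y, N) consists of nonempty finite sets X and Y and a set N(y) ⊆ X for each y ∈ Y. For T ⊆ Y, let $N(T)=\bigcup_{y\in T}N(y)$. For τ, σ, γ ∈ (0, 1] and ε ≥ 0, we say that H is

- *(τ, σ)-compressible* if some T ⊆ Y has μ(T) ≥ τ and μ(N(T)) ≤ σ;
- *(ε, γ)-spreading* if every T ⊆ Y with μ(T) > ε has μ(N(T)) ≥ γ.

The *Small Set Expansion Hypothesis* (SSEH) of Raghavendra and Steurer [11] asserts that for every ζ > 0 there is a ρ > 0 for which the following two kinds of regular edge-weighted graphs are NP-hard to distinguish. In the first, some set containing a ρ fraction of the vertices has edge expansion at most ζ. In the second, every such set has edge expansion at least 1 − ζ. We use SSEH only through the following consequence.

**Fact 1** (Manurangsi [9, Lemma 9]). *Assume SSEH. For every δ > 0, given a bipartite graph with n vertices on each side, it is NP-hard to distinguish the case where it contains $K_{(1/2-\delta)n,(1/2-\delta)n}$ from the case where it contains no $K_{\delta n,\delta n}$.*

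Let X and Y be the two sides, and let N(y) be the set of *non-neighbors* of y in X. Then every T ⊆ Y is completely joined to X \ N(T). The resulting system is (1/2 − δ, 1/2 + δ)-compressible in the first case and (δ, 1 − δ)-spreading in the second.

**Fact 2** (Khot [7]; see also [1]). *For every η > 0 there are an integer d and a randomized $2^{O(n^\eta)}$-time algorithm that maps a SAT formula of size n to a set system with |X| even and |N(y)| ≤ d for all y. With probability at least 2/3:*

- *if the formula is satisfiable, some half of X contains N(y) for at least a $\frac32 2^{-d}$ fraction of the indices y;*
- *otherwise, every half of X contains N(y) for at most a $\frac54 2^{-d}$ fraction of them.*

Here X is the set of proof positions, Y is the set of random strings of the verifier, and N(y) is the set of positions queried. Khot's bounds are $(1-O(1/d))2^{-(d-1)}$ and $2^{-d}+2^{-20d}$ with d large, which we have rounded.

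## 3 The Reductions

We first describe the reduction to FAS and then adapt it to FVS. Throughout, H = (X, Y, N) is a set system and g ≥ 2 is a fixed integer.

### 3.1 Reducing to FAS

Let Z be the set of words over Y of lengths 0, 1, …, g − 1, and let ∅ be the empty word. For z ∈ Z put

$$\nu(z)=\frac{1}{g\,|Y|^{|z|}}.$$

Then ν is a probability distribution on Z that gives each length total mass 1/g.

Figure 1 defines digraphs $D_0,D_1,\dots$. Each has an *entry* a with no incoming arcs and, for every x ∈ X, an *exit* $b_x$ with no outgoing arcs. Arcs are either *light* or *heavy*. The light arcs have total weight 1. Each heavy arc has weight 1 and is never rescaled.

> **Construction of $D_k$**
>
> 1. Create the entry a and the exits $b_x$, x ∈ X.
> 2. If k = 0, add a light arc $(a,b_x)$ of weight 1/|X| for each x ∈ X, and stop.
> 3. For each z ∈ Z, take a new copy of $D_{k-1}$, with entry $a^z$ and exits $b^z_x$. Multiply its light weights by ν(z).
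> 4. Add heavy arcs $(a,a^z)$ and $(b^z_x,b_x)$ for all z ∈ Z and x ∈ X.
> 5. Add heavy *forward arcs* $(b^z_x,a^{zy})$ whenever |z| < g − 1, y ∈ Y and x ∈ N(y).
> 6. Add heavy *return arcs* $(b^z_x,a^{\emptyset})$ whenever |z| = g − 1 and x ∈ X.

*Figure 1: Building a weighted digraph from a set system.*

A cycle created at a given level crosses g copies from entry to exit and spells a word along the way. Suppose that a fairly large set T of letters has a small union N(T). Cutting off the exits in N(T) then destroys every cycle whose word contains a letter of T, and for large g almost every word does. Moreover, *the same deleted arcs serve all levels at once*.

If no such T exists, each level forces a solution to cut off many exits in a set of copies of mass about 1/g. This does nothing for the cycles inside the other copies, so the cost accumulates from level to level. We therefore use g levels. Although the number of copies grows with H, a simple path meets at most 2g copies at the top level, and this keeps all paths short.

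Let $W=|X|\,(g|Y|^{g-1})^g$. Every arc weight w(e) of $D_g$ is a positive integer multiple of 1/W. The unit-weight FAS instance $G_A$ is obtained from $D_g$ by replacing each arc e = (u, v) with W·w(e) paths of length two from u to v, each through a new vertex.

### 3.2 Reducing to FVS

The FVS instance $G_V$ is obtained by subdividing each arc e of $D_g$ once. The new vertex gets weight W·w(e), and every original vertex gets weight W.

## 4 Analysis of the Reductions

We first bound the size of the instances and the length of their paths, and then estimate their optima. Theorem 1 collects these properties, and Theorems 2 and 3 derive the lower bounds. Put

$$L(g)=5(2g+1)^g .$$

**Lemma 1** *The digraphs $G_A$ and $G_V$ belong to $\mathcal P_{L(g)}$. For fixed g, they can be built in time polynomial in |X| + |Y|.*

**Proof:** Let $p_k$ be the largest number of vertices on a simple path of $D_k$, so that $p_0=2$. Take a simple path of $D_{k+1}$. It can contain the entry only as its first vertex and an exit only as its last. Remove these vertices, and split the rest at the forward and return arcs added at this level. Each piece lies in one copy of $D_k$.

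All these return arcs have the same head, so the path uses at most one. Each forward arc increases the length of the word by one. Hence there are at most g pieces before the return arc and at most g after it. It follows that

$$p_{k+1}\le 2g\,p_k+2\le(2g+1)p_k,$$

and so $p_g\le2(2g+1)^g$.

A simple path of $G_A$ or $G_V$ alternates between original and new vertices, and its original vertices form a simple path of $D_g$. It therefore has at most $2p_g+1\le L(g)$ vertices.

Finally, each of the g levels uses at most $g|Y|^{g-1}$ copies of the previous one, and W is polynomially bounded. □

Let F be a set of light arcs of $D_k$. We call F a *solution* if $D_k-F$ is acyclic. Its *blocked set* is

$$B(F)=\{x\in X:\ D_k-F\text{ has no path from }a\text{ to }b_x\}.$$

For k ≥ 1, let $F^z$ be the part of F in copy z, regarded as a set of arcs of $D_{k-1}$ with unscaled weights. Thus

$$w(F)=\sum_{z\in Z}\nu(z)\,w(F^z).\tag{1}$$

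Consider a word $y_1\cdots y_{g-1}$, with prefixes $z_i=y_1\cdots y_i$ for 0 ≤ i ≤ g − 1. We call it *open* for F if

$$N(y_i)\not\subseteq B(F^{z_{i-1}})\quad\text{for }1\le i\le g-1,\qquad\text{and}\qquad B(F^{z_{g-1}})\ne X.$$

**Lemma 2** *Let F be a set of light arcs of $D_k$.*

*(a) If k ≥ 1, then $B(F)=\bigcap_{z}B(F^z)$.*

*(b) If k ≥ 1, then F is a solution if and only if every $F^z$ is a solution and no word is open.*

*(c) w(F) ≥ μ(B(F)).*

*(d) The set of all light arcs is a solution of weight 1 with blocked set X.*

**Proof:** Recall that a copy can be entered only at its entry and left only from its exits.

(a) A surviving path from $a^z$ to $b^z_x$ inside copy z extends by two heavy arcs to a path from a to $b_x$. Conversely, a path from a to $b_x$ crosses the last copy z that it visits from $a^z$ to $b^z_x$.

(b) A simple cycle avoids a and all the $b_x$. Suppose it is not contained in one copy. Since forward arcs increase word length, it uses a return arc, and since it is simple, it uses exactly one. It therefore crosses copies $z_0,\dots,z_{g-1}$ indexed by the prefixes of a word $y_1\cdots y_{g-1}$. It leaves copy $z_{i-1}$ through an exit indexed by an element of $N(y_i)$, and it leaves the last copy through an arbitrary exit. Such a cycle survives the deletion of F exactly when the word is open.

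(c) Equality holds for k = 0. For k ≥ 1, induction and (a) give $w(F^z)\ge\mu(B(F^z))\ge\mu(B(F))$ for every z. Now apply (1).

(d) This is clear for k = 0, and follows by induction from (1), (a) and (b). □

**Lemma 3** *If H is (τ, σ)-compressible, then $D_k$ has a solution of weight at most $\sigma+\frac kg(1-\tau)^{g-1}$.*

**Proof:** Fix T with μ(T) ≥ τ and μ(N(T)) ≤ σ. We construct solutions $F_k$ of the stated weight that also satisfy $B(F_k)\supseteq N(T)$.

*Base step:* take $F_0=\{(a,b_x):x\in N(T)\}$.

*Induction step:* call a word *exceptional* if it has length g − 1 and no letter in T. Let $F_{k+1}$ consist of all light arcs in the copies indexed by exceptional words, and of $F_k$ in every other copy. By induction and Lemma 2(d), every copy receives a solution whose blocked set contains N(T). Hence $B(F_{k+1})\supseteq N(T)$ by Lemma 2(a).

A word with a letter $y_i\in T$ is not open, because $N(y_i)\subseteq N(T)$. An exceptional word is not open, because its last copy has blocked set X. So $F_{k+1}$ is a solution by Lemma 2(b).

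The exceptional words have ν-mass at most $(1-\tau)^{g-1}/g$. By (1), $w(F_{k+1})\le w(F_k)+(1-\tau)^{g-1}/g$. □

**Lemma 4** *If H is (ε, γ)-spreading with ε ≤ 1/(2g), then every solution of $D_k$ has weight at least*

$$c_k=\gamma\left(1-\Big(1-\frac1{2g}\Big)^k\right).$$

**Proof:** *Base step:* $c_0=0$.

*Induction step:* let F be a solution of $D_{k+1}$. Call z *saturated* if $\mu(B(F^z))\ge\gamma$, and let q be the ν-mass of the saturated words. We first show that q ≥ 1/(2g).

For z ∈ Z let $T_z=\{y\in Y:N(y)\subseteq B(F^z)\}$. If z is not saturated, then $\mu(N(T_z))<\gamma$, and hence $\mu(T_z)\le\varepsilon$.

Choose $y_1,\dots,y_{g-1}$ independently and uniformly from Y. By Lemma 2(b), the resulting word is not open. Since $B(F^z)=X$ implies that z is saturated, at least one of the following events occurs:

1. some prefix $z_i$, with 0 ≤ i ≤ g − 1, is saturated;
2. for some 1 ≤ i ≤ g − 1, the prefix $z_{i-1}$ is not saturated and $y_i\in T_{z_{i-1}}$.

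As $y_i$ is independent of $z_{i-1}$, the second event has probability at most (g − 1)ε ≤ 1/2. The first therefore has probability at least 1/2, and

$$gq=\sum_{i=0}^{g-1}\Pr[z_i\text{ is saturated}]\ge\frac12 .$$

If z is saturated, then $w(F^z)\ge\gamma$ by Lemma 2(c). For every other z, Lemma 2(b) and the inductive hypothesis give $w(F^z)\ge c_k$. Using (1) and $c_k\le\gamma$, we conclude that

$$w(F)\ \ge\ q\gamma+(1-q)c_k\ \ge\ c_k+\frac{\gamma-c_k}{2g}\ =\ c_{k+1}.\qquad\square$$

**Theorem 1** *Fix g ≥ 2. The instances $G_A$ and $G_V$ are computable from H in polynomial time and belong to $\mathcal P_{L(g)}$. For each of them:*

*(a) if H is (τ, σ)-compressible, then $\mathrm{OPT}\le\big(\sigma+(1-\tau)^{g-1}\big)W$;*

*(b) if H is (ε, γ)-spreading with ε ≤ 1/(2g), then OPT ≥ γW/3.*

**Proof:** The first sentence is Lemma 1. Let $w^*$ be the minimum weight of a solution of $D_g$. By Lemma 2(d), $w^*\le1$. A heavy arc alone costs 1, so $w^*$ is also the minimum weight of an arbitrary feedback arc set of $D_g$. We claim that both instances have optimum $Ww^*$.

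Given a feedback arc set of $G_A$, consider the arcs of $D_g$ all of whose replacement paths are hit. They form a feedback arc set of $D_g$, so the given set has at least $Ww^*$ arcs. Conversely, take an optimal solution of $D_g$ and delete one arc from each replacement path of each of its arcs. This gives a feedback arc set of $G_A$ of size $Ww^*$.

In $G_V$, a set containing an original vertex costs at least $W\ge Ww^*$. The feedback vertex sets consisting only of new vertices correspond to the feedback arc sets of $D_g$, with weights multiplied by W. This proves the claim.

Now apply Lemmas 3 and 4 with k = g, noting that $c_g\ge\gamma(1-e^{-1/2})>\gamma/3$. □

Theorem 1 gives a large gap when σ is much smaller than γ. To arrange this we use a product, in the spirit of the graph products of [2] and their use for bicliques in [7, 9]. Our version may skip coordinates, which is needed for Theorem 3.

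For integers m, s ≥ 0, let $H^{m,s}=(X^s,Y^m,N_{m,s})$, where

$$N_{m,s}(y_1,\dots,y_m)=\bigcup_{i_1<\dots<i_s}N(y_{i_1})\times\dots\times N(y_{i_s}).$$

For s = 0 this set consists of the empty tuple, and for s > m it is empty.

**Lemma 5** *If H is (τ, σ)-compressible, then $H^{m,s}$ is $(\tau^m,\sigma^s)$-compressible. If H is (ε, γ)-spreading with ε > 0, then $H^{m,s}$ is $(\varphi(m,s),\gamma^s)$-spreading, where*

$$\varphi(m,s)=\sum_{0\le j<s}\binom mj\varepsilon^{m-j}.$$

**Proof:** The first statement follows from $N_{m,s}(T^m)\subseteq N(T)^s$. We prove the second by induction on m, following the pattern of the usual proof of the Sauer–Shelah lemma.

*Base step:* if s = 0, the union of any nonempty family is all of $X^0$. If s > m, then φ(m, s) ≥ 1 and there is nothing to prove. These cases cover m = 0.

*Induction step:* let 1 ≤ s ≤ m, and let $T\subseteq Y^m$ satisfy $\mu(N_{m,s}(T))<\gamma^s$. We must show that μ(T) ≤ φ(m, s). For y ∈ Y put $T_y=\{u\in Y^{m-1}:(y,u)\in T\}$.

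Skipping the first coordinate shows that $N_{m-1,s}(T_y)\subseteq N_{m,s}(T)$. By induction, $\mu(T_y)\le\varphi(m-1,s)$ for every y.

Let $A=\{y:\mu(T_y)>\varphi(m-1,s-1)\}$. For each x ∈ N(A), choose y ∈ A with x ∈ N(y). Then

$$\{x\}\times N_{m-1,s-1}(T_y)\subseteq N_{m,s}(T),$$

and by induction the second factor has density at least $\gamma^{s-1}$. Thus $\mu(N(A))\,\gamma^{s-1}<\gamma^s$. Since H is spreading, μ(A) ≤ ε. Averaging over y and using Pascal's identity, we obtain

$$\mu(T)\le\varepsilon\,\varphi(m-1,s)+\varphi(m-1,s-1)=\varphi(m,s).\qquad\square$$

**Theorem 2** *Assume SSEH. There is an absolute constant c > 0 such that, for every sufficiently large fixed λ, it is NP-hard to approximate FAS and FVS on $\mathcal P_\lambda$ within*

$$\frac{c\,\log\lambda}{(\log\log\lambda)^2}.$$

*This holds with unit weights for FAS and polynomially bounded integer weights for FVS.*

**Proof:** Fix an integer s ≥ 1 and let $g=s2^{s+1}+1$. Choose δ ∈ (0, 1/2) so small that

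$$(\tfrac12-\delta)^s\ge2^{-s-1},\qquad(\tfrac12+\delta)^s\le2^{1-s},\qquad(1-\delta)^s\ge\tfrac12,\qquad(1+\delta)^s-1\le\tfrac1{2g}.$$

Let H be the set system obtained from Fact 1 for this δ. With ε = δ we have $\varphi(s,s)=(1+\delta)^s-1$. By Lemma 5, $H^{s,s}$ is $(2^{-s-1},2^{1-s})$-compressible in the first case of Fact 1, and (1/(2g), 1/2)-spreading in the second.

Apply Theorem 1 to $H^{s,s}$. In the first case,

$$\mathrm{OPT}\le(2^{1-s}+e^{-s})W<3\cdot2^{-s}W,$$

while in the second OPT ≥ W/6. An approximation within $2^s/18$ on $\mathcal P_{L(g)}$ therefore distinguishes the two cases. As s, g and δ are constants, the reduction takes polynomial time.

It remains to choose s. Since $g\le3s2^s$ and log(2g + 1) ≤ 5s, we have $\log L(g)\le17s^22^s$. Given a large λ, take the largest s with $17s^22^s\le\log\lambda$. Then L(g) ≤ λ and s ≤ log log λ. By maximality,

$$\log\lambda<17(s+1)^22^{s+1}\le136\,s^22^s.$$

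Hence $2^s/18\ge\log\lambda/\big(2448(\log\log\lambda)^2\big)$. □

**Theorem 3** *Suppose that, for some η > 0, SAT has no bounded-error randomized algorithm running in time $2^{n^\eta}$. Then there is a c = c(η) > 0 such that, for every sufficiently large fixed λ, no polynomial-time algorithm approximates FAS or FVS on $\mathcal P_\lambda$ within $(\log\lambda)^c$. The weights may be restricted as in Theorem 2.*

**Proof:** Apply Fact 2 with η/2, and let H be the output of a successful run. Put

$$\alpha=\tfrac32\,2^{-d},\qquad\beta=\tfrac75\,2^{-d},\qquad\gamma=\tfrac12+\tfrac1{20d}.$$

If the formula is satisfiable, H is (α, 1/2)-compressible. We claim that otherwise H is (β, γ)-spreading.

Let S ⊆ X have μ(S) < γ, and let p be the fraction of indices y with N(y) ⊆ S. It suffices to show that p ≤ β. Enlarging S if necessary, we may assume μ(S) ≥ 1/2. A random subset of S of size |X|/2 omits each element of S with probability

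$$1-\frac1{2\mu(S)}\le2\mu(S)-1<\frac1{10d}.$$

It therefore contains any given N(y) ⊆ S with probability at least 9/10. By Fact 2, $\frac9{10}p\le\frac542^{-d}$, so p ≤ β as claimed.

Let θ = (α − β)/2, and fix an integer K ≥ 1 with $((\beta+\theta)/\alpha)^K\le\theta/8$. For an integer s ≥ 1, put

$$m=Ks,\qquad\tau=\alpha^m,\qquad g=1+\lceil s/\tau\rceil\le3s/\tau .$$

With ε = β in Lemma 5, the binomial theorem gives

$$\varphi(m,s)\le\theta^{-s}(\beta+\theta)^m\le8^{-s}\tau\le\frac{3s}{8^sg}\le\frac1{2g}.$$

Thus $H^{m,s}$ is $(\tau,2^{-s})$-compressible in the satisfiable case and $(1/(2g),\gamma^s)$-spreading otherwise. Theorem 1 yields $\mathrm{OPT}\le(2^{-s}+e^{-s})W<2^{1-s}W$ in the first case, and $\mathrm{OPT}\ge\gamma^sW/3$ in the second.

For fixed s, a polynomial-time approximation within $(2\gamma)^s/6$ on $\mathcal P_{L(g)}$ would therefore decide SAT in randomized time $2^{O(n^{\eta/2})}$, contrary to the assumption.

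Finally, $g\le(3\alpha^{-K})^s$, so $\log L(g)\le3g^2\le C^s$ with $C=27\alpha^{-2K}$. Given λ, take $s=\lfloor\log_C\log\lambda\rfloor$. Then L(g) ≤ λ. For any fixed c with $0<c<\log_C(2\gamma)$, the ratio $(2\gamma)^s/6$ exceeds $(\log\lambda)^c$ once λ is large. □

We close with the arc algorithm of [3] itself. Its first phase repeatedly picks a cycle, subtracts the smallest current weight on it from all its arcs, and deletes those whose weight reaches zero. Its second phase restores arcs until the feedback arc set is minimal. The authors suggest picking shortest cycles and restoring heavier arcs first. These rules barely affect the worst case.

**Proposition 1** *On loopless digraphs of circumference at most λ, where λ ≥ 3, the supremum of the ratios attained by this algorithm is λ − 1. If it always picks a shortest cycle, the supremum is still at least λ − 2, for every tie-breaking rule and every order of restoration.*

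**Proof:** Let $C_i$ be the cycles picked, $\varepsilon_i$ the amounts subtracted, and F the output. Every feedback arc set meets each $C_i$, so $\sum_i\varepsilon_i\le\mathrm{OPT}$. The arcs of F have lost all their weight, so $w(F)=\sum_i\varepsilon_i|F\cap C_i|$.

By minimality, for each (u, v) ∈ F there is a path from v to u that avoids F. If F contained a whole cycle, these paths would concatenate into a nonempty closed walk avoiding F, which is impossible. Hence $|F\cap C_i|\le\lambda-1$, and w(F) ≤ (λ − 1)OPT.

For the lower bounds, let 1 ≤ h ≤ λ − 1 and δ > 0. Take a path $v_0,\dots,v_h$ with arcs of weight 1, and an arc $(v_h,v_0)$ of weight 1 + δ. For each 1 ≤ i ≤ h, add a path from $v_i$ to $v_{i-1}$ through new vertices, with λ − 1 arcs of weight δ each. The only simple cycles are the main cycle, of length h + 1, and h side cycles of length λ.

If the main cycle is picked first, the h unit arcs are deleted and no cycle remains. None of them can be restored. The output costs h, whereas OPT ≤ 1 + (h + 1)δ. Taking h = λ − 1 and letting δ tend to 0 proves the first claim. For h = λ − 2 the main cycle is the unique shortest cycle, which proves the second. □

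## 5 Concluding Remarks

Under SSEH and P ≠ NP, the ratio λ of Demetrescu and Finocchi cannot be replaced by o(log λ/(log log λ)²), even by algorithms whose running time is $n^{h(\lambda)}$ for an arbitrary function h. We do not prove a matching upper bound.

Theorem 1 is unconditional, so an NP-hardness proof for the gap problem of Fact 1 would remove SSEH from Theorem 2. The two factors of log log λ have different sources. One arises because a gap r uses words of length about r log r, so that few words avoid T. The other arises because each level multiplies the path length by about g. It would be interesting to know whether either factor can be avoided.
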